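\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oblk}{\mathcal{O}_{\mathrm{blk}}}
\newcommand{\Ostep}{\mathcal{O}_{\mathrm{step}}}
\DeclareMathOperator{\vol}{vol}

\title{Converse Theorems for the Safety of Sampling-Based MPC: Contracting Systems With Volume-Bounded Constraints Revealed Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

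\begin{document}
\maketitle

\begin{abstract}
Sampling-based model predictive control (MPC) is usually proved safe by assuming a backup policy that takes over when the samples fail. We prove converse theorems, which derive a safe sampling distribution from the existence of any safe controller. The system has a contraction certificate and, with high probability, bounded prediction errors. The unsafe sets are revealed one horizon ahead, may be chosen adversarially, and are restricted only by their volume. Suppose that some controller with horizon $T$ keeps the nominal model out of all unsafe sets of total state-space volume $B$ per $T$ steps. Then there is a binary tree of inputs, fixed before any constraint is known, such that sampling from it with horizon $O(\ell T)$ and no backup is safe for the whole mission with high probability. This holds whenever the unsafe sets, enlarged by a tracking margin, have volume at most $B/(345\ell^2)$ per $T$ steps. The factor $\ell$ is nearly linear in the state dimension, logarithmic in $T$, and independent of the mission length. For a volume budget per step, we prove a dimension-free min--max theorem with best possible constants. For linear systems, twice the input authority and a horizon of twice the settling time match a clairvoyant planner within a factor of $8$ in enlarged volume. These results bound the number of online rollouts, but not the cost of constructing the distribution.
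\end{abstract}

\section{Introduction}
\label{sec:introduction}

A robot that follows a planned trajectory often learns of an obstacle shortly before reaching it. Sampling-based model predictive control (MPC)~\cite{williams2018} suits this situation because it tests random rollouts for collision and needs no other description of the obstacles. Its safety guarantees, however, usually come from a second controller. In contraction-certified sampling-based MPC (CS-MPC), Nakka~\cite{nakka2026} closes every rollout with a contracting feedback and checks the applied input against a barrier condition. The resulting mission-level guarantee assumes that a backup policy passes the check whenever no sample does. Whether sampling itself discovers the avoidance maneuvers is left to simulation.

This raises the question of whether sampling is inherently weaker than other ways of staying safe. A general controller can inspect the whole geometry of the revealed constraints and solve a game against those still to come. A sampling-based controller sees the outcomes of a few rollouts, drawn from a distribution that knows nothing about the constraints.

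In this work, we bound the gap between the two when the unsafe sets are limited only by their volume. If any controller is safe, then a suitable sampling distribution exists, and sampling from it is safe against a comparable volume without a backup policy or a terminal set. Each guarantee for the uncertain system assumes a contraction certificate and prediction errors that are bounded with high probability. It measures the unsafe sets after enlarging them by a tracking margin, and it takes the first horizon of the mission to be free of constraints.

We prove the following results.
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item \emph{Contracting nonlinear systems} (Theorem~\ref{thm:main}). If some controller with horizon $T$ avoids total state-space volume $B$ per $T$ steps, then sampling from a fixed binary tree with horizon $O(\ell T)$ avoids volume $\Omega(B/\ell^2)$. Here $\ell$ is the logarithm of the size of a space-time grid on the certified tube. The number of rollouts per $T$ steps is polynomial in $\ell$ and polylogarithmic in the mission length and the inverse risk.
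\item \emph{A dimension-free min--max theorem} (Theorem~\ref{thm:minmax}). For any continuous nominal model with a compact input set and horizon $H\geq2$, the largest avoidable volume per step lies between $c_H/\kappa^\star$ and $1/\kappa^\star$. Here $\kappa^\star$ is the smallest peak conditional density that random inputs can maintain $H$ steps ahead, and $c_H=(H-1)^{H-1}/H^H$. Neither constant can be improved.
\item \emph{Contracting linear systems} (Theorem~\ref{thm:linear}). Let $T$ be at least the settling time. If a clairvoyant planner can avoid any single $T$-step burst of volume $B$, then sampling with horizon $2T$ and twice the input authority avoids any number of consecutive bursts of volume $B/8$.
\end{enumerate}

\subsection{Related Work}
Finite-sample analyses of path-integral MPC bound the error, stability, or suboptimality of a given sampling scheme~\cite{nakka2026,yoon2026,lei2026,fiedler2026}. Its safety is commonly enforced by barrier functions~\cite{agrawal2017,coker2026} or by filters with a terminal invariant set~\cite{wabersich2021,park2026}. Among moving obstacles, stopping is not invariantly safe and recursive feasibility can be lost~\cite{kondo2026}. These works start from a controller or a certificate and deduce safety. Converse theorems go in the other direction, and Prajna and Rantzer~\cite{prajna2007} obtain barrier certificates from safety by convex duality. We know of no earlier converse theorem for sampling-based control under constraints revealed online.

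Trajectory libraries have been designed to contain a free path with high probability~\cite{branicky2008,erickson2009}, and indefinite flight through random obstacles has been analyzed by percolation~\cite{karaman2012}. For a single crossing of a network, the best random route against an interdictor is given by a maximum flow~\cite{washburn1995}. A receding horizon adds a difficulty. The controller commits to one rollout at a time, so the distribution must spread out again after conditioning on every past. Two results from other fields are close in spirit: the duality for graph searching of Seymour and Thomas~\cite{seymour1993}, and the description of Cantor winning sets by their intersections with Ahlfors regular sets~\cite[Thm.~1.13]{badziahin2018}.

Several of our tools are known. The weight argument that turns a spread distribution into a safe strategy is due to Miller~\cite{miller2012}, and Rosenfeld and Shen~\cite{rosenfeld2025} state it as a game against an adaptive opponent. Section~\ref{sec:method} adapts it to rollouts, and Example~2 is a form of Shearer's extremal construction for the local lemma~\cite{shearer1985}. We also use nominal tubes~\cite{mayne2005}, finite abstractions of incrementally stable systems~\cite{pola2008}, the level-set proof of the max-flow min-cut theorem~\cite{ford1956}, and randomized rounding~\cite{raghavan1987}. Our contribution is the converse direction in Section~\ref{sec:main-results}, whose main step is Lemma~\ref{lem:doubling}.

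\subsubsection*{Organization}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the problem and the background. Section~\ref{sec:method} describes the sampling controller, and Section~\ref{sec:main-results} proves the converse theorems. Section~\ref{sec:examples} contains the extremal examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:problem}
This section specifies the system, the way constraints are revealed, and the benchmark for sampling. As in~\cite{nakka2026}, a feedback gain $K_k$ tracks a reference $(\xb_k,\ub_k)$, and the controller adds a feedforward input $v_k$ from a nonempty compact set $\V\subset\R^m$. For $k=0,\ldots,N-1$,
\begin{equation}
\begin{aligned}
x_{k+1}&=F_k(x_k,v_k)+d_k,\qquad x_0=\xb_0\in\R^n,\\
F_k(x,v)&:=f\bigl(x,\ub_k+K_k(\xb_k-x)+v\bigr).
\end{aligned}
\label{eq:plant}
\end{equation}
The map $f$ is continuous. The prediction error $d_k$ collects persistent parameter error, actuator error, and process noise. The same feedforward inputs drive the nominal state
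\begin{equation}
z_{k+1}=F_k(z_k,v_k),\qquad z_0=\xb_0.
\label{eq:nominal}
\end{equation}

The state $x_t$ must avoid an unsafe set $U_t\subset\R^n$. With \emph{horizon} $H$, the environment reveals $U_t$ at step $t-H$, before $v_{t-H}$ is chosen, and $U_t=\emptyset$ unless $H\leq t\leq N$. The environment knows the controller and everything that has happened, but not the controller's future random draws. We write $O_t$ for sets that the nominal state must avoid, with the same conventions.

\begin{definition}[Avoidable class]
\label{def:avoidable}
A class $\mathcal O$ of sequences of Borel sets is \emph{avoidable with horizon $H$} if there are maps $v_k=\varphi_k(O_H,\ldots,O_{k+H})\in\V$ that give $z_t\notin O_t$ for all $t$ and for every sequence in $\mathcal O$.
\end{definition}

This benchmark controller faces no prediction error and need not be computable. To show that a class is not avoidable, it suffices to give an environment that reacts to the inputs and forces a collision, since playing it against given maps $\varphi_k$ produces a fixed sequence that defeats them.

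We consider two classes. For the first, let $N=JT$ and divide the mission into the blocks $I_j:=\{jT+1,\ldots,(j+1)T\}$, $0\leq j<J$. With $\vol$ denoting Lebesgue measure on $\R^n$, define
\begin{equation}
\Oblk(B):=\Bigl\{(O_t)\Bigm|\sum_{t\in I_j}\vol(O_t)\leq B\text{ for all }j\Bigr\}.
\end{equation}
For the second, fix a continuous output $\psi:\R^n\to\R^q$, such as the position, and finite Borel measures $\lambda_t$ on $\R^q$. Define
\begin{equation}
\Ostep(B):=\bigl\{(\psi^{-1}(A_t))\bigm|\lambda_t(A_t)\leq B\text{ for all }t\bigr\},
\end{equation}
where the sets $A_t$ are Borel.

\begin{problem}[Converse problem for sampling-based MPC]
\label{prob:main}
Suppose that one of these classes is avoidable. Find a distribution of feedforward inputs that does not depend on the unsafe sets, and a controller that accesses those sets only by testing rollouts from this distribution, such that
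\begin{equation}
\Pr\bigl(x_t\notin U_t,\ t=0,\ldots,N\bigr)\geq1-\delta_d-\delta_s
\label{eq:safety}
\end{equation}
against every environment with a comparable volume budget. Here $\delta_d$ is the risk due to the prediction error, and $\delta_s\in(0,1)$ is a prescribed risk due to sampling.
\end{problem}

\section{Preliminaries}
\label{sec:prelim}
This section collects the contraction assumptions, the notion of an exploration law, and a separation lemma.

\subsection{Contraction Certificate}
Let $\underline mI\preceq M_k\preceq\overline mI$ with $\underline m>0$, and write $\|e\|_k:=\sqrt{e^\top M_ke}$. For a set $A_t$ at time $t$, let $A_t^{+r}$ be its closed $r$-neighborhood in $\|\cdot\|_t$.

\begin{assumption}[Contraction on a tube]
\label{ass:contraction}
There are $\rho\in(0,1)$ and $0<\eta\leq R$ with the following property. For every $k$, every $v\in\V$, and all $x,x'$ within $\|\cdot\|_k$-distance $R+\eta$ of $\xb_k$, the total input in~\eqref{eq:plant} is admissible and
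\begin{subequations}
\begin{align}
\|F_k(x,v)-F_k(x',v)\|_{k+1}&\leq\rho\|x-x'\|_k,
\label{eq:contraction}\\
\|F_k(\xb_k,v)-\xb_{k+1}\|_{k+1}&\leq(1-\rho)R.
\end{align}
\end{subequations}
\end{assumption}

The procedure in~\cite{nakka2026} verifies~\eqref{eq:contraction} at $v=0$. This is sufficient when the input enters linearly through a constant matrix. Otherwise, the verification must range over $\V$.

\begin{assumption}[Prediction error]
\label{ass:error}
In closed loop, with probability at least $1-\delta_d$, the bound $\|d_k\|_{k+1}\leq(1-\rho)\eta$ holds for all $k$.
\end{assumption}

The errors may be biased and correlated in time, as they are when a parameter is drawn once per mission.

\begin{lemma}[Tube]
\label{lem:tube}
Let $\mathcal Z_k:=\{z\mid\|z-\xb_k\|_k\leq R\}$. Under Assumption~\ref{ass:contraction}, $F_k(\mathcal Z_k,\V)\subset\mathcal Z_{k+1}$. On the event in Assumption~\ref{ass:error}, $\|x_t-z_t\|_t\leq\eta$ for all $t$, so $z_t\notin U_t^{+\eta}$ implies $x_t\notin U_t$.
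\end{lemma}
\begin{IEEEproof}
The triangle inequality bounds the distance from $F_k(z,v)$ to $\xb_{k+1}$ by $\rho R+(1-\rho)R$. Likewise, $\|x_k-z_k\|_k\leq\eta$ gives $\|x_{k+1}-z_{k+1}\|_{k+1}\leq\rho\eta+(1-\rho)\eta$, and induction completes the proof.
\end{IEEEproof}

\subsection{Exploration Laws}
The sampling controller makes one decision per block, and $T=1$ is allowed. Its horizon is $H=LT$ for an integer $L\geq2$. A \emph{collision in block $j$} means that $z_t\in O_t$ for some $t\in I_j$. There are no collisions in blocks $j<0$ or $j\geq J$.

\begin{definition}[Exploration law and hazard]
\label{def:law}
An \emph{exploration law} consists of probability kernels $\pi_j(\cdot\mid\xi_{<j})$ for decisions $\xi_0,\ldots,\xi_{J-1}$ in a compact metric space, and a Borel rule that determines $v_{jT},\ldots,v_{(j+1)T-1}\in\V$ from $\xi_{\leq j}$. Neither depends on the constraints. For a fixed sequence $(O_t)$, let
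\begin{equation}
p_j:=\Pr\nolimits_\pi\bigl(\text{collision in block }j+L-1\mid\xi_{<j}\bigr).
\end{equation}
A class $\mathcal O$ has \emph{hazard at most $p$} if, outside one $\pi$-null set of histories, $p_j\leq p$ for every $j$ and every sequence in $\mathcal O$.
\end{definition}

Block $j+L-1$ is the last one visible when $\xi_j$ is chosen. The hazard will be compared with
\begin{equation}
c_L:=\frac{(L-1)^{L-1}}{L^L}=\max_{0\leq a\leq1}a(1-a)^{L-1}\geq\frac1{eL}.
\label{eq:cL}
\end{equation}

\subsection{Separation}
\begin{lemma}[Theorem of the alternative]
\label{lem:alternative}
Let $\Omega$ be a nonempty compact metric space and $\mathcal C$ a convex cone of continuous functions on $\Omega$. Either some $G\in\mathcal C$ is positive everywhere, or a probability measure $\pi$ satisfies $\int G\,d\pi\leq0$ for all $G\in\mathcal C$.
\end{lemma}
\begin{IEEEproof}
The everywhere positive functions form an open convex cone. If $\mathcal C$ misses it, the Hahn--Banach theorem gives a nonzero continuous functional that is nonnegative on this cone and nonpositive on $\mathcal C$. By the Riesz theorem, it is a positive multiple of a probability measure.
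\end{IEEEproof}

\section{Main Algorithm: Sampling Without a Backup}
\label{sec:method}
This section shows how to use an exploration law of small hazard. The barrier below is a probabilistic form of the weight function in~\cite{miller2012,rosenfeld2025}.

\subsection{Rollout Barrier}
Continue a history $\xi_{<j}$ at random under $\pi$. Let $\sigma$ be the least $i\geq0$ such that a collision occurs in block $j-1+i$, with $\sigma=\infty$ if there is none. With $\theta:=L/(L-1)$, define
\begin{equation}
h_j(\xi_{<j}):=1-\E_\pi\bigl[\theta^{\sigma}\mathbf 1_{\{\sigma<L\}}\mid\xi_{<j}\bigr].
\label{eq:barrier}
\end{equation}
The function $h_{j+1}$ involves only the blocks $j,\ldots,j+L-1$, which are visible when $\xi_j$ is chosen. We have $h_0=1$, and a collision in block $j-1$ gives $h_j=0$. It therefore suffices to keep the barrier positive.

\begin{lemma}[Recursive feasibility]
\label{lem:barrier}
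If $h_j>0$, then
\begin{equation}
\E_\pi[h_{j+1}\mid\xi_{<j}]\geq\Bigl(1-\frac1L\Bigr)h_j+\frac1L\Bigl(1-\frac{p_j}{c_L}\Bigr).
\label{eq:drift}
\end{equation}
Consequently, a class of hazard at most $c_L$ is avoidable with horizon $LT$.
\end{lemma}
\begin{IEEEproof}
Since $h_j>0$, we have $\sigma\geq1$, and the index that defines $h_{j+1}$ is $\sigma-1$. The left side of~\eqref{eq:drift} therefore equals
\begin{equation*}
1-\frac{1-h_j}{\theta}-\theta^{L-1}\Pr\nolimits_\pi(\sigma=L\mid\xi_{<j}).
\end{equation*}
The probability is at most $p_j$, and $\theta^{L-1}=1/(Lc_L)$, which gives~\eqref{eq:drift}.

Call a history regular if it lies outside the exceptional null set and its continuations do so almost surely. The empty history is regular, as is almost every extension of a regular history. At a regular history with $h_j>0$, the right side of~\eqref{eq:drift} is positive. Hence some regular extension has $h_{j+1}>0$, and the controller selects one.
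\end{IEEEproof}

\subsection{Online Procedure}
Algorithm~\ref{alg:main} estimates the barrier from rollouts, using the sets $O_t=U_t^{+\eta}$. Its budgets are
\begin{equation}
\Gamma:=\log\frac{8LJ}{\delta_s},\quad
N_c:=\lceil5L\Gamma\rceil,\quad
N_r:=\lceil240L^2\Gamma\rceil.
\end{equation}

\begin{algorithm}[t]
\caption{Sampling-based update for block $j$}
\label{alg:main}
\begin{algorithmic}[1]
\Require History $\xi_{<j}$, law $\pi$, collision test for the sets $O_t$
\Repeat
\State Draw a candidate $\xi\sim\pi_j(\cdot\mid\xi_{<j})$
\State Draw $N_r$ independent continuations of $(\xi_{<j},\xi)$
\State Estimate $h_{j+1}(\xi_{<j},\xi)$ by its sample mean $\widehat h$
\Until{$\widehat h\geq1/(8L)$ or $N_c$ candidates have been drawn}
\State Set $\xi_j\gets\xi$ and apply the inputs of block $j$
\end{algorithmic}
\end{algorithm}

The next proposition reduces Problem~\ref{prob:main} to finding a law of small hazard.

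\begin{proposition}[Mission-level safety]
\label{prop:algorithm}
Let Assumptions~\ref{ass:contraction} and~\ref{ass:error} hold, and suppose that $(U_t^{+\eta})$ always belongs to a class of hazard at most $c_L/2$. Then Algorithm~\ref{alg:main} achieves~\eqref{eq:safety} with at most $N_cN_r=O(L^3\Gamma^2)$ rollouts per block.
\end{proposition}
\begin{IEEEproof}
Each decision is one of finitely many draws from its kernel, so all histories visited are almost surely regular. Condition on everything before the draws for block $j$, and suppose that $h_j>0$. By~\eqref{eq:drift}, the mean of $h_{j+1}$ is at least $1/(2L)$. Since $h_{j+1}\leq1$, a candidate has $h_{j+1}\geq1/(4L)$ with probability at least $1/(4L)$.

The variable averaged in~\eqref{eq:barrier} lies in $[0,e]$. By Hoeffding's inequality~\cite{hoeffding1963}, an estimation error of at least $1/(8L)$ in a given direction has probability at most $\exp(-N_r/(32e^2L^2))\leq e^{-\Gamma}\leq1/16$. Each trial therefore passes with probability at least $1/(5L)$, and it passes with $h_{j+1}\leq0$ with probability at most $e^{-\Gamma}$.

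The expected number of trials is at most $5L$, and all $N_c$ trials fail with probability at most $e^{-\Gamma}$. Thus the selected decision has $h_{j+1}\leq0$ with probability at most $(5L+1)e^{-\Gamma}\leq\delta_s/J$. A union bound and Lemma~\ref{lem:tube} give~\eqref{eq:safety}.
\end{IEEEproof}

\section{Converse Theorems}
\label{sec:main-results}
This section constructs exploration laws from safe controllers. We first treat contracting nonlinear systems with a budget per block (Theorem~\ref{thm:main}). We then prove the min--max theorem for a budget per step (Theorem~\ref{thm:minmax}) and the constant-factor result for linear systems (Theorem~\ref{thm:linear}).

\subsection{Contracting Nonlinear Systems}
Throughout this subsection, Assumption~\ref{ass:contraction} holds. Define
\begin{equation}
\begin{gathered}
\epsilon:=\frac{(1-\rho)\eta}{\sqrt{n\overline m}},\qquad
P:=\left(\frac{4R\sqrt{n\overline m/\underline m}}{(1-\rho)\eta}\right)^{n},\\
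\ell:=\log(4TP).
\end{gathered}
\label{eq:ell}
\end{equation}
For a budget $B\geq4\epsilon^n$, set
\begin{equation}
L:=\lfloor\log_2(B/\epsilon^n)\rfloor\geq2,\qquad b:=2^L,
\label{eq:L}
\end{equation}
so that $B/2<b\epsilon^n\leq B$.

\subsubsection{Cell Graph}
Partition $\R^n$ into half-open cubes of side $\epsilon$. Each has diameter at most $(1-\rho)\eta$ in every norm $\|\cdot\|_k$. A \emph{cell at time $k$} is a cube that meets $\mathcal Z_k$, and cells at different times are regarded as distinct. There are at most $(2R/(\epsilon\sqrt{\underline m})+2)^n\leq P$ cells at each time.

Join a cell $c$ at time $k$ to a cell $c'$ at time $k+1$ if $F_k(y,v)\in c'$ for some $y\in c\cap\mathcal Z_k$ and $v\in\V$, and label the edge with one such pair $(y,v)$. Every cell before time $N$ has a successor. Every nominal trajectory traces a path from the cell $c_0$ that contains $z_0$. Contraction gives the reverse implication, with an error that does not grow over the mission.

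\begin{lemma}[Shadowing]
\label{lem:shadow}
Let $c_0,c_1,\ldots$ be a path with labels $(y_k,v_k)$, and apply the inputs $v_k$ to~\eqref{eq:nominal}. Then every point of $c_k$ is within distance $\eta$ of $z_k$.
\end{lemma}
\begin{IEEEproof}
The claim holds at $k=0$. If it holds at $k$, then $z_{k+1}$ is within $\rho\eta$ of $F_k(y_k,v_k)$. This point lies in $c_{k+1}$, whose diameter is at most $(1-\rho)\eta$.
\end{IEEEproof}

Let $X_j$ be the set of cells at time $jT$ and $Y_j$ the set of cells at times in $I_j$, with $Y_J:=\emptyset$. Thus $|Y_j|\leq TP=e^\ell/4$. A \emph{segment} from $c\in X_j$ is a path of $T$ edges that starts at $c$. It visits $T$ cells of $Y_j$ and ends in $X_{j+1}$.

For $O\subset Y_j$ of any size, define the \emph{doomed set} $\D_j(O)\subset X_j$ by backward recursion from $\D_J(\emptyset):=\emptyset$. For $j<J$, a cell $c$ belongs to $\D_j(O)$ if there is $O'\subset Y_{j+1}$ with $|O'|\leq b$ such that every segment from $c$ that misses $O$ ends in $\D_{j+1}(O')$. The set $\D_j(O)$ increases with $O$.

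\begin{lemma}[Initial cell]
\label{lem:initial}
If $\Oblk(B)$ is avoidable with horizon $T$, then $c_0\notin\D_0(\emptyset)$ and $b<P$.
\end{lemma}
\begin{IEEEproof}
Any $b$ cells have total volume at most $B$. If $b\geq P$, the environment can forbid every cell at time $T$.

Suppose that $c_0\in\D_0(\emptyset)$. Assume that at step $jT$ the environment has assigned the cells $O$ to block $j$ and that the current cell is in $\D_j(O)$. It assigns the corresponding set $O'$ to block $j+1$. This is consistent with horizon $T$, since no constraint in that block has yet been revealed. The trajectory then either meets $O$ or reaches a cell of $\D_{j+1}(O')$. Since $\D_J(\emptyset)$ is empty, a collision is forced.
\end{IEEEproof}

\subsubsection{Doubling a Set of Rollouts}
Call a multiset $S$ of cells of $X_j$ \emph{viable} if
\begin{equation}
|S\cap\D_j(O)|\leq5\ell\,|O|\qquad\text{for all }O\subset Y_j,
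\label{eq:viable}
\end{equation}
where the left side counts multiplicities. In words, the environment must spend in proportion to the number of members that it dooms. A sub-multiset of a viable multiset is viable. The next lemma shows that a viable multiset can be doubled in one block with no deterioration of the constant in~\eqref{eq:viable}.

\begin{lemma}[Doubling]
\label{lem:doubling}
Let $j<J$, and let $S$ be a viable multiset in $X_j$ with $|S|\leq b/2$. One can choose two segments from each member of $S$ so that
\begin{enumerate}
\item[(i)] every cell of $Y_j$ lies on at most $21\ell$ of these $2|S|$ segments, and
\item[(ii)] the multiset of their endpoints is viable.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We first find a distribution on segments for each of the $2|S|$ choices such that
\begin{subequations}
\label{eq:fractional}
\begin{align}
\E\,\#\{\text{segments through }y\}&\leq10\ell,
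\label{eq:frac-load}\\
\E\,\#\{\text{endpoints in }\D_{j+1}(O')\}&\leq2\ell\,|O'|
\label{eq:frac-end}
\end{align}
\end{subequations}
for all $y\in Y_j$ and $O'\subset Y_{j+1}$. These are finitely many linear inequalities on a product of simplices. Take multipliers $g(y)\geq0$ and $w(O')\geq0$, and set
\begin{gather*}
\phi(c'):=\sum_{O':\,c'\in\D_{j+1}(O')}w(O'),\\
\|g\|_1:=\sum_yg(y),\qquad W:=\sum_{O'}w(O')|O'|.
\end{gather*}
For a segment $\gamma$, let $g(\gamma)$ be the sum of $g$ over its cells in $Y_j$. By Farkas' lemma, \eqref{eq:fractional} is feasible if all such multipliers satisfy
\begin{equation}
2\sum_{c\in S}\min_{\gamma\text{ from }c}\bigl[g(\gamma)+\phi(\operatorname{end}\gamma)\bigr]\leq10\ell\|g\|_1+2\ell W.
\label{eq:dual}
\end{equation}

\emph{Step 1: One affordable set dooms all expensive endpoints.}
Let $\tau:=2\ell W/b$ and $E:=\{c'\in X_{j+1}\mid\phi(c')>\tau\}$. We claim that
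\begin{equation}
E\subset\D_{j+1}(O^\star)\quad\text{for some }O^\star\text{ with }|O^\star|\leq b.
\label{eq:cover}
\end{equation}
If $W=0$, only the empty set has positive weight, and $O^\star=\emptyset$ works. Otherwise, select each $O'$ independently with probability $\min\{1,\ell w(O')/\tau\}$, and let $O^\star$ be the union of the selected sets. By monotonicity, a given $c'\in E$ lies outside $\D_{j+1}(O^\star)$ with probability at most $e^{-\ell\phi(c')/\tau}\leq e^{-\ell}$. The inclusion thus fails with probability at most $1/4$. Also $\E|O^\star|\leq\ell W/\tau=b/2$, so the size bound fails with probability at most $1/2$. This proves~\eqref{eq:cover}.

\emph{Step 2: The remaining endpoints are cheap to reach.}
For $y\in X_j\cup Y_j$, let $\Delta(y)$ be the least $g$-weight of a path from $y$ to $X_{j+1}\setminus E$, not counting $y$ itself, and let $\Delta(y)=\infty$ if there is no such path. For $r\geq0$, define
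\begin{equation}
O^r:=\{y\in Y_j\mid\Delta(y)\leq r<\Delta(y)+g(y)\}.
\label{eq:cut}
\end{equation}
Then $\int_0^\infty|O^r|\,dr\leq\|g\|_1$.

Suppose that $\Delta(c)>r$, and let $c=y_0,\ldots,y_T$ be a segment with $y_T\notin E$. Since $\Delta(y_T)=0$, there is a first $i\geq1$ with $\Delta(y_i)\leq r$. For this index,
\begin{equation}
r<\Delta(y_{i-1})\leq g(y_i)+\Delta(y_i),
\label{eq:crossing}
\end{equation}
so $y_i\in O^r$. Hence every segment from $c$ that misses $O^r$ ends in $E$, and~\eqref{eq:cover} gives $c\in\D_j(O^r)$. Viability now yields
\begin{equation*}
\sum_{c\in S}\Delta(c)
\leq\int_0^\infty|S\cap\D_j(O^r)|\,dr
\leq5\ell\|g\|_1.
\end{equation*}
Since $\phi\leq\tau$ outside $E$, the left side of~\eqref{eq:dual} is at most $10\ell\|g\|_1+2|S|\tau$. Moreover, $2|S|\tau\leq b\tau=2\ell W$. Thus~\eqref{eq:fractional} is feasible.

\emph{Step 3: Rounding.}
Draw the $2|S|$ segments independently from a solution of~\eqref{eq:fractional}. A sum $Z$ of independent indicators with mean at most $\mu$ satisfies $\E e^Z\leq e^{(e-1)\mu}$, and hence $\Pr(Z>s)\leq e^{2\mu-s}$. By~\eqref{eq:frac-load}, a given cell violates~(i) with probability at most $e^{-\ell}$. Therefore (i) fails with probability at most $1/4$.

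By~\eqref{eq:frac-end}, almost surely no endpoint lies in $\D_{j+1}(\emptyset)$. If $|O'|=k\geq1$, then more than $5\ell k$ endpoints lie in $\D_{j+1}(O')$ with probability at most $e^{-\ell k}$. There are at most $(e^\ell/4)^k$ such sets, so (ii) fails with probability at most $\sum_{k\geq1}4^{-k}=1/3$. Some outcome therefore satisfies both properties.
\end{IEEEproof}

\subsubsection{The Rollout Tree}
In the main theorem, each decision discards half of the current rollouts, and Lemma~\ref{lem:doubling} restores their number.

\begin{theorem}[Converse theorem for contracting systems]
\label{thm:main}
Let Assumptions~\ref{ass:contraction} and~\ref{ass:error} hold. Suppose that $\Oblk(B)$ is avoidable with horizon $T$, where $B\geq4\epsilon^n$, and define $\ell$ and $L$ by~\eqref{eq:ell} and~\eqref{eq:L}. Then $L\leq3\ell/2$, and there is an exploration law whose decisions are independent fair bits such that
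\begin{equation}
p_j\leq\frac{42\ell}{B}\sum_{t\in I_{j+L-1}}\vol(O_t^{+\eta})
\label{eq:main-hazard}
\end{equation}
for every $j\leq J-L$, every history, and all Borel sets $O_t$. With this law and horizon $LT$, Algorithm~\ref{alg:main} achieves~\eqref{eq:safety} against every environment that satisfies
\begin{equation}
\sum_{t\in I_j}\vol(U_t^{+2\eta})\leq\frac{B}{230L\ell}\qquad\text{for all }j.
\label{eq:main-budget}
\end{equation}
It uses $O(\ell^3\log^2(8\ell J/\delta_s))$ rollouts per block.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:initial} gives $L\leq\log_2P\leq3\ell/2$. We assign a cell of $X_i$ to each binary word of length $i$, starting with $c_0$ for the empty word. Group the words of length $i$ by their prefix of length $\max\{0,i-L+1\}$. Each group has at most $2^{L-1}=b/2$ words. We maintain the property that the cells of every group form a viable multiset. It holds for $i=0$ because $c_0\notin\D_0(\emptyset)$ and $5\ell\geq1$.

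For $i<J$, apply Lemma~\ref{lem:doubling} to each group. Attach the two segments chosen for a word to its two children, and assign their endpoints to those children. Each group of length $i+1$ consists of children of a single group of length $i$. It is viable by~(ii), which continues the induction.

A sequence of bits now selects a path in the cell graph, and its edge labels define the inputs. Condition on the first $j$ bits. The segment used in block $j+L-1$ is uniform over the $b$ segments from one application of Lemma~\ref{lem:doubling}. By~(i), it contains a given cell with probability at most $21\ell/b$.

If $z_t\in O_t$, then Lemma~\ref{lem:shadow} shows that the cell of the path at time $t$ is contained in $O_t^{+\eta}$. At most $\vol(O_t^{+\eta})/\epsilon^n$ cells have this property. A union bound and $b\epsilon^n>B/2$ give~\eqref{eq:main-hazard}.

Finally, take $O_t=U_t^{+\eta}$, so that $O_t^{+\eta}\subset U_t^{+2\eta}$. Under~\eqref{eq:main-budget}, we obtain $p_j\leq42/(230L)\leq1/(2eL)\leq c_L/2$, and Proposition~\ref{prop:algorithm} applies.
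\end{IEEEproof}

\begin{remark}[Interpretation and scope]
The volume loss is at most $345\ell^2$, whatever the mission length. The benchmark may inspect a number of cells that is exponential in $n$, while Algorithm~\ref{alg:main} uses a number of rollouts that is polynomial in $n$. The environment may know the tree. The restriction $B\geq4\epsilon^n$ is harmless, since a nonempty set $U_t^{+2\eta}$ has volume at least $\epsilon^n$. The construction uses the doomed sets, so it is not an efficient synthesis method. The only tracking guarantee is the bound $R+\eta$ from Lemma~\ref{lem:tube}.
\end{remark}

\subsection{A Dimension-Free Min--Max Theorem}
We now take blocks of one step, with $\xi_k=v_k$ and $2\leq L=H\leq N$. Write $y_t:=\psi(z_t)$. A law on $\V^N$ has \emph{peak density at most $\kappa$} if, almost surely,
\begin{equation}
\Pr\nolimits_\pi(y_t\in\cdot\mid v_{<t-H})\leq\kappa\lambda_t,\qquad t=H,\ldots,N.
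\label{eq:density}
\end{equation}
Let $\kappa^\star\in(0,\infty]$ be the infimum of such $\kappa$ over all laws. Let $B^\star$ be the supremum of the budgets $B$ for which $\Ostep(B)$ is avoidable with horizon $H$, with $B^\star=0$ if there are none. The following theorem relates these two quantities at the same horizon.

\begin{theorem}[Avoidable volume and rollout density]
\label{thm:minmax}
For every continuous nominal model with compact $\V$,
\begin{equation}
\frac{c_H}{\kappa^\star}\leq B^\star\leq\frac1{\kappa^\star}.
\label{eq:minmax}
\end{equation}
If $\Ostep(B)$ is avoidable with horizon $H$ and $B>0$, then some law has peak density at most $1/B$. Under Assumptions~\ref{ass:contraction} and~\ref{ass:error}, Algorithm~\ref{alg:main} with this law achieves~\eqref{eq:safety} whenever each $U_t^{+\eta}$ is contained in a set $\psi^{-1}(A_t)$ with $\lambda_t(A_t)\leq c_HB/2$.
\end{theorem}
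\begin{IEEEproof}
Under~\eqref{eq:density}, the class $\Ostep(B')$ has hazard at most $\kappa B'$. Lemma~\ref{lem:barrier} gives the lower bound in~\eqref{eq:minmax}, and Proposition~\ref{prop:algorithm} gives the last claim once the law is constructed.

Suppose that $\Ostep(B)$ is avoidable. For bounded continuous functions $g_t\geq0$ on $\V^{t-H}\times\R^q$, define
\begin{equation}
\begin{aligned}
m_t(v_{<t-H})&:=\int g_t(v_{<t-H},y)\,\lambda_t(dy),\\
G(v)&:=\sum_{t=H}^N\Bigl[g_t(v_{<t-H},y_t)-\frac{m_t(v_{<t-H})}{B}\Bigr].
\end{aligned}
\label{eq:cone}
\end{equation}
These functions $G$ form a convex cone of continuous functions on $\V^N$. Suppose that one of them is positive everywhere. At step $t-H$, let the environment reveal the preimage of
\begin{equation*}
A_t:=\{y\mid g_t(v_{<t-H},y)>m_t(v_{<t-H})/B\}.
\end{equation*}
Markov's inequality gives $\lambda_t(A_t)\leq B$ when $m_t>0$, and $A_t$ is null when $m_t=0$. For every input sequence, some summand of $G$ is positive, so a collision occurs. This contradicts avoidability.

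Lemma~\ref{lem:alternative} therefore gives a law $\pi$ with $\int G\,d\pi\leq0$ throughout the cone. Keeping one $g_t$ at a time shows that the joint law of $(v_{<t-H},y_t)$ is at most $1/B$ times the product of the law of $v_{<t-H}$ with $\lambda_t$. Its density with respect to this product is at most $1/B$, and disintegration gives~\eqref{eq:density} with $\kappa=1/B$. Hence $B\leq1/\kappa^\star$.
\end{IEEEproof}

The budget per block does not reduce to this result without loss. Using an equal share $B/T$ at every step gives only the density $T/B$, where Theorem~\ref{thm:main} gives $42\ell/B$.

The same argument applies when the benchmark is only required to avoid obstacles of a fixed shape.

\begin{corollary}[A bounded number of obstacles]
Suppose that some controller with horizon $H$ keeps $y_t$ out of any $K\geq1$ open axis-parallel cubes of side $2r$, placed freely at each step. Then there is a law under which, almost surely, every such cube has probability at most $4^q/K$ of containing $y_t$ given $v_{<t-H}$. In particular, the class with at most $c_HK/(2\cdot4^q)$ cubes per step has hazard at most $c_H/2$.
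\end{corollary}
\begin{IEEEproof}
Let $\chi_i$ be the products of tent functions centered on the grid $r\mathbb Z^q$. They sum to one, and each is positive exactly on an open cube of side $2r$. Keep the finitely many that are positive at some reachable output. In~\eqref{eq:cone}, replace $B$ by $K$ and use $g_t=\sum_iw_{t,i}\chi_i$ and $m_t=\sum_iw_{t,i}$, with continuous weights $w_{t,i}(v_{<t-H})\geq0$.

If $g_t>m_t/K$ at $y_t$, then $\chi_i(y_t)>0$ for some $i$ with $w_{t,i}>m_t/K$. There are at most $K$ such indices. Hence an everywhere positive $G$ would let the environment force a collision with $K$ cubes per step. Lemma~\ref{lem:alternative} gives a law with $\E_\pi[\chi_i(y_t)\mid v_{<t-H}]\leq1/K$ almost surely. At most $4^q$ of the functions $\chi_i$ are nonzero on a given cube, which proves the claim.
\end{IEEEproof}

\subsection{Contracting Linear Systems}
For linear dynamics, independent maneuvers can be superposed. The benchmark then needs to handle only one burst of constraints, and it may know that burst from the start of the mission.

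\begin{theorem}[From one burst to the whole mission]
\label{thm:linear}
Let Assumptions~\ref{ass:contraction} and~\ref{ass:error} hold, let $F_k(x,v)-\xb_{k+1}$ be linear in $(x-\xb_k,v)$, and let $\rho^TR\leq\eta$. Let $\V_0$ be a compact set with $0\in\V_0$ and $\V_0+\V_0\subset\V$, and let $B>0$. Suppose that, for every $1\leq j<J$, any Borel sets $(O_t)_{t\in I_j}$ of total volume at most $B$ are avoided by some nominal trajectory with inputs in $\V_0$.

Then there is an exploration law with independent decisions for which Algorithm~\ref{alg:main}, with horizon $2T$, achieves~\eqref{eq:safety} against every environment that satisfies
\begin{equation}
\sum_{t\in I_j}\vol(U_t^{+2\eta})\leq B/8\qquad\text{for all }j.
\label{eq:linear-budget}
\end{equation}
It uses $O(\log^2(16J/\delta_s))$ rollouts per block.
\end{theorem}
\begin{IEEEproof}
Translate the coordinates so that $\xb_k=0$, and write $z_t(\omega)$ for the response to an input sequence $\omega$. Fix $1\leq j<J$. We claim that there is a random $\omega_j\in\V_0^N$ such that $z_t(\omega_j)$ has Lebesgue density at most $1/B$ for every $t\in I_j$.

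Otherwise, Lemma~\ref{lem:alternative} gives continuous compactly supported functions $g_t\geq0$ such that, for every $\omega\in\V_0^N$,
\begin{equation*}
\sum_{t\in I_j}g_t(z_t(\omega))>\frac{\mu}{B},\qquad \mu:=\sum_{t\in I_j}\int g_t(y)\,dy.
\end{equation*}
Some $g_t$ is nonzero, so $\mu>0$. For $jT\leq t\leq(j+1)T$, let $\Delta_t(y)$ be the minimum of $\sum_{s\in I_j,\,s>t}g_s(z_s)$ over trajectories with $z_t=y$ and inputs in $\V_0$. This function is continuous. It vanishes at $t=(j+1)T$ and exceeds $\mu/B$ at every state reachable at time $jT$.

For $0\leq r\leq\mu/B$, the crossing argument in~\eqref{eq:crossing} shows that every trajectory with inputs in $\V_0$ meets one of the sets
\begin{equation*}
O_t^r:=\{y\mid\Delta_t(y)\leq r<\Delta_t(y)+g_t(y)\},\qquad t\in I_j.
\end{equation*}
Their total volume has integral at most $\mu$ over $r\in[0,\mu/B]$. It is therefore at most $B$ for some $r$, contrary to the hypothesis. This proves the claim.

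Take the $\omega_j$ independent, and obtain $\widetilde\omega_j$ by setting the inputs outside blocks $j-1$ and $j$ to zero. The two responses differ by at most $R$ at time $(j-1)T$. They therefore differ by at most $\rho^TR\leq\eta$ on $I_j$. Apply the input $\sum_j\widetilde\omega_j$, which takes values in $\V_0+\V_0$. The decision for block $j$ is $\xi_j:=\widetilde\omega_{j+1}$, with $\xi_{J-1}:=0$, and we take $L=2$.

For $t\in I_{j+1}$, linearity gives $z_t=z_t(\widetilde\omega_{j+1})+\zeta_t$, where $\zeta_t$ depends only on the other maneuvers. Hence $z_t\in O_t$ implies $z_t(\omega_{j+1})\in O_t^{+\eta}-\zeta_t$. Conditioning on the other maneuvers and using translation invariance of volume gives
\begin{equation*}
p_j\leq\frac1B\sum_{t\in I_{j+1}}\vol(O_t^{+\eta}).
\end{equation*}
For $O_t=U_t^{+\eta}$, the budget~\eqref{eq:linear-budget} gives $p_j\leq1/8=c_2/2$, and Proposition~\ref{prop:algorithm} applies.
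\end{IEEEproof}

\section{Examples}
\label{sec:examples}
This section shows that both constants in~\eqref{eq:minmax} are best possible. In both examples, $\V=[0,1]$, the output is the state, and $\lambda_t$ is Lebesgue measure on the unit cube. Both systems are linear and nilpotent, so they contract at any prescribed rate in a suitable weighted Euclidean norm.

\subsection{Example 1: Memoryless System}
Let $z_{k+1}=v_k$. Independent uniform inputs have density one, and no smaller peak is possible, so $\kappa^\star=1$. Any set of measure less than one can be avoided in one step, so $B^\star=1$. The upper bound in~\eqref{eq:minmax} is attained.

\subsection{Example 2: Delay Line}
Let $z_t=(v_{t-1},\ldots,v_{t-H})\in[0,1]^H$. Independent uniform inputs again give $\kappa^\star=1$. We show that $B^\star\to c_H$ as $N\to\infty$.

Fix $p>c_H$. Set $a_i:=0$ for $i\leq0$, and define
\begin{equation*}
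a_i:=\min\Bigl\{1,\ p\prod_{s=1}^{H-1}(1-a_{i-s})^{-1}\Bigr\}
\end{equation*}
for $i\geq1$, up to the first index $M$ with $a_M=1$. The sequence is nondecreasing by induction. If it never reached one, its limit would satisfy $a(1-a)^{H-1}=p$, contradicting~\eqref{eq:cL}. Thus $M$ is finite.

Put $E_k:=[0,a_{M-k}]$ for $0\leq k<M$ and $E_k:=\emptyset$ for $k\geq M$. For each $0\leq k<M$, forbid at time $k+H$ the box
\begin{equation*}
\{v_k\in E_k,\ v_{k+s}\notin E_{k+s}\text{ for }s=1,\ldots,H-1\},
\end{equation*}
whose volume is at most $p$. Since $E_0=[0,1]$, every input sequence has a last index $k$ with $v_k\in E_k$, and it collides at time $k+H$. Hence $c_H\leq B^\star\leq p$ whenever $N\geq M+H-1$. The boxes are fixed in advance, so they also defeat a clairvoyant planner.

\section{Conclusion}
\label{sec:conclusion}
For contraction-certified systems with bounded prediction errors, the existence of a controller that avoids all volume-bounded constraints implies the existence of a safe sampling distribution. No backup policy is needed, and the constraints are accessed only through collision tests. After a tracking margin, the cost is a factor $O(\ell^2)$ in volume and $O(\ell)$ in horizon for a budget per block. For a budget per step, it is a dimension-free factor $O(H)$ at the same horizon. For linear systems with doubled input authority and a horizon of twice the settling time, it is a factor of $8$ relative to a clairvoyant planner.

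Two questions remain open. We do not know whether the tree in Theorem~\ref{thm:main} can be generated in time polynomial in the number of cells, or how much of the factor $\ell^2$ is necessary.

\end{document}
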